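\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\tr{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Sharp Consistency Threshold for\\ Geodesic Distance Estimation with Fitted Spherelets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Geodesic distances are commonly estimated by shortest paths in a nearest neighbor graph. Li and Dunson (2019) proposed measuring each edge along a local sphere, and proved consistency for spheres tangent to the manifold. We determine how far this guarantee extends to the centered least squares spheres that their algorithm fits. Consider $n$ noiseless uniform points on a generic closed hypersurface of dimension $d\ge2$, and $k$ neighbors with $\log n\ll k\ll n$. If the mean curvature never vanishes, the estimator is consistent. Otherwise it is consistent if and only if $k=o(n^{2/(3d+2)})$. For surfaces the transition is abrupt: once $k\gg n^{1/4}$, the estimator converges to the quotient metric in which every curve of zero mean curvature is contracted to a point. The corresponding limit holds in higher dimensions when $k\gtrsim n^{2/(d+2)}$. We also give a six dimensional manifold in $\RR^8$ on which all estimated distances tend to zero when $k\gg n^{1/4}(\log n)^{3/4}$. A small change to the edge weights restores consistency on generic hypersurfaces.

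\section{Introduction}

When data lie on a curved subset of Euclidean space, the relevant distance for clustering or smoothing is often the length of the shortest path inside that subset. The usual estimator goes back to Isomap (Tenenbaum et al., 2000). It joins nearby observations by straight segments and computes shortest paths in the resulting graph. Its accuracy was studied by Bernstein et al.\ (2000) and Arias-Castro and Le Gouic (2019). Minimax rates, attained by first reconstructing the manifold, were obtained by Arias-Castro and Chau (2020) and Aamari et al.\ (2023).

Li and Dunson (2019) replace each segment by an arc of a sphere, or spherelet, fitted to the $k$ nearest neighbors. Their Theorem 5 gives consistency for spheres that are tangent to the manifold and obey a uniform local error bound. It does not address the fitted spheres. The companion work on manifold approximation (Li et al., 2022, Assumption (B)) does study fitted spheres, but assumes that their population radii are bounded below. The natural next step is a consistency theorem for the algorithm itself.

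Such a theorem can fail on very simple surfaces. Take noiseless points on the torus with radii $3/2$ and $1$, and let $k$ be of order $\sqrt n$. We show that there are two circles on this torus along which the estimated distance between any two points tends to zero. The reason is that the fitted radius is approximately a multiple of the mean curvature, with a bounded factor. Where the mean curvature vanishes the fitted spheres shrink to points, arcs on them cost almost nothing, and shortest paths seek them out.

Our main result locates the onset of this failure for generic hypersurfaces. The exponent has a simple explanation. Let $h\asymp(k/n)^{1/d}$ be the radius of a neighborhood. The fitted radius fluctuates on the scale $k^{-1/2}$, so near the zero set of the mean curvature it falls below $h$ with probability of order $h\sqrt k$, when this is small. A neighborhood contains $k$ points, so shortcuts become common when $hk^{3/2}\asymp1$, that is, when $k\asymp n^{2/(3d+2)}$. Just above this threshold a vanishing fraction of the vertices is affected. For surfaces we show that they nevertheless make travel along the zero set free. They line up along the nodal set of a Gaussian field, and the first passage problem for that set is critical.

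The least squares fit in question is due to K{\aa}sa (1976) and Coope (1993). Its preference for small circles on noisy short arcs is well known; see Al-Sharadqah and Chernov (2009). Here the variation of normal curvature with direction plays the role of noise. Alamgir and von Luxburg (2012) found a different wrong limit, governed by the sampling density, for unweighted neighbor graphs. The vanishing of the time constant at criticality is classical for independent weights (Kesten, 1986), and Dewan and Gayet (2020) prove it for symmetric planar colorings satisfying the FKG inequality. Our field has negative correlations, so we give a direct argument using its finite range. We also use two standard devices: Peierls counting, and integration by parts in the style of Malliavin calculus. To our knowledge, neither the threshold nor the quotient limit has appeared before.

\section{Methodology}

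\subsection{Sampling Model}

Except in Section \ref{sec:total}, $M\subset\RR^{d+1}$ is a smooth, closed, connected hypersurface with $d\ge2$. Its geodesic distance is $d_M$, its unit normal is $\nu$, and its second fundamental form is $A$. We write $P_x$ for the orthogonal projection onto $T_xM$, and
$$Z=\{x\in M:\tr A_x=0\}$$
for the set where the mean curvature vanishes.

\begin{definition}
$M$ is \emph{generic} if $A\neq0$ and $\nabla\tr A\ne0$ at every point of $Z$. The \emph{quotient distance} $d_Z$ is the largest pseudometric on $M$ that is at most $d_M$ and vanishes on each connected component of $Z$.
\end{definition}

Genericity is an open condition, and it is dense by transversality. When it holds, $Z$ is either empty or a finite union of closed submanifolds of dimension $d-1$. In particular $d_Z\ne d_M$ unless $Z$ is empty.

The points $x_1,\dots,x_n$ are independent and uniform on $M$. Throughout we assume
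$$k/\log n\to\infty,\qquad k/n\to0 .$$
With $\omega_d$ the volume of the unit ball in $\RR^d$, define $h$ by $n\omega_dh^d=k\operatorname{vol}(M)$, and put
$$\sigma=(\log n/k)^{1/2},\qquad \varepsilon=h+\sigma,\qquad \rho_0=(\log n/k)^{1/d}.$$
All of these quantities tend to zero.

\subsection{Local and Global Estimation}

We study Algorithms 1, 3 and 4 of Li and Dunson (2019). For a sample point $x$, let $X_x^{[k]}$ consist of the $k$ nearest other sample points, and let $R(x)$ be the distance to the farthest of them. The centered $k$-osculating sphere has center and radius
\begin{equation}\label{fit}
c_x=\arg\min_c\sum_{y\in X_x^{[k]}}\left(\|y-c\|^2-\|x-c\|^2\right)^2,\qquad r_x=\|c_x-x\| .
\end{equation}
Their preliminary principal component step does nothing for a hypersurface. As in their equation (1), the local distance is the length of the arc between the projections of $x$ and $y$ onto this sphere:
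\begin{equation}\label{dS}
d_S(x,y)=r_x\,\angle(x-c_x,\;y-c_x).
\end{equation}
Their symmetrization step joins $x$ and $y$ when each is a neighbor of the other, with weight $\{d_S(x,y)+d_S(y,x)\}/2$. The estimator $d_{SG}$ is the shortest path distance in this graph. We extend it to $M\times M$ by moving each argument to its nearest sample point. It is \emph{consistent} if $\sup_{M\times M}|d_{SG}-d_M|\to0$ in probability.

\section{Error Analysis}

All proofs are in the Appendix.

\subsection{Local Error}

We first locate the fitted center. Write $c_x-x=h\alpha(x)+b(x)\nu_x$ with $\alpha(x)\in T_xM$, and define
\begin{equation}\label{b0}
b_0=\frac{(d+2)\tr A}{(\tr A)^2+2\tr(A^2)} .
\end{equation}

\begin{proposition}\label{p:fit}
Let $M$ be generic. There is an event $\mathcal E$ of probability $1-O(n^{-10})$ on which every point of $M$ is within $O(\rho_0h)$ of the sample and, uniformly over sample points,
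\begin{enumerate}
\item $R(x)=h\{1+O(\varepsilon)\}$, $\alpha(x)=O(\varepsilon)$ and $b(x)=b_0(x)+O(h^2+\sigma)$;
\item $|b(x)-b(x')|=O(\rho_0h+\rho_0^{1/2}\sigma)$ whenever $\|x-x'\|=O(\rho_0h)$.
\end{enumerate}
\end{proposition}

On a round sphere $|b_0|$ is the true radius. On $Z$, however, $b_0$ is zero, so the fitted curvature is far outside the range of the principal curvatures. Since
\begin{equation}\label{rb}
|b(x)|\le r_x\le|b(x)|+O(\varepsilon h)\quad\text{on }\mathcal E,
\end{equation}
the radius is small compared with $h$ exactly when $b$ is. The next result converts radii into edge weights.

\begin{proposition}\label{p:edge}
Let $M$ be generic. On $\mathcal E$, uniformly over sample points with $\|x-y\|\le2h$, we have $d_S(x,y)\le\pi r_x$ and
$$d_S(x,y)=r_x\arctan(\|x-y\|/r_x)+o(h).$$
If $r_x\ge h$, the error term is $o(\|x-y\|)$.
\end{proposition}

An edge is therefore accurate when both radii are much larger than $h$. It is nearly free when both are much smaller than $h$, and it loses half its weight when only one is.

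\subsection{Global Error}

The first theorem characterizes the choices of $k$ for which the algorithm is consistent.

\begin{theorem}\label{t:threshold}
Let $M$ be generic. If $Z$ is empty, then $d_{SG}$ is consistent. If $Z$ is not empty, then $d_{SG}$ is consistent if and only if
$$k=o\big(n^{2/(3d+2)}\big).$$
\end{theorem}

The second identifies what is estimated instead.

\begin{theorem}\label{t:limit}
Let $M$ be generic. Then $\sup_{M\times M}|d_{SG}-d_Z|\to0$ in probability in each of the following cases:
\begin{enumerate}
\item $d\geq2$ and $\liminf k/n^{2/(d+2)}>0$;
\item $d=2$ and $k/n^{1/4}\to\infty$.
\end{enumerate}
\end{theorem}

For surfaces, the two theorems give the limit on both sides of $k\asymp n^{1/4}$. In every dimension $d\ge2$, Theorem \ref{t:limit} covers $k\asymp\sqrt n$. This lies within the default range, from $d+2$ to $n/2$, suggested by Li and Dunson (2019). The failure is easy to remove.

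\begin{corollary}\label{c:repair}
Let $M$ be generic. If $d_S(x,y)$ is replaced by $\max\{d_S(x,y),\|x-y\|\}$, the graph distance is consistent for every $k$ with $\log n\ll k\ll n$.
\end{corollary}

For noisy data Li and Dunson recommend an uncentered fit, their Algorithm 2. Its center minimizes $\sum_y(\|y-c\|^2-a)^2$ over $c$ and $a$, and its radius is the average of $\|y-c\|$ over the neighbors. Switching to it does not guarantee consistency.

\begin{proposition}\label{p:unc}
Let $M$ be a generic surface with $Z\neq\emptyset$, and let $k/(n\log n)^{1/2}\to\infty$. If the uncentered fit is used in (\ref{dS}), the graph distance is not consistent.
\end{proposition}

\section{Examples}

\subsection{Torus}

On the torus of revolution with minor radius $1$ and major radius $R_0>1$,
$$\tr A=\pm\frac{R_0+2\cos\theta}{R_0+\cos\theta},$$
where $\theta$ is the angle around the tube. Li and Dunson simulate from $R_0=5$. There $Z$ is empty, and Theorem \ref{t:threshold} gives consistency.

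For $R_0<2$ the torus is generic and $Z$ consists of two circles of radius $R_0/2$. Opposite points of either circle have $d_M\ge R_0$. Their estimated distance converges to $d_M$ if $k\ll n^{1/4}$, and to $0$ if $k\gg n^{1/4}$. The same transition occurs on every sufficiently small smooth perturbation of this torus.

\subsection{Total Collapse}\label{sec:total}

In higher codimension the fit can degenerate everywhere. Here the algorithm first projects the vectors $y-x$, for $y\in X_x^{[k]}$, onto the span $V$ of the top $d+1$ eigenvectors of $\sum_y(y-x)(y-x)^\top$. It then applies (\ref{fit}) and (\ref{dS}) within $x+V$.

The unit sphere $S^7$ contains a closed connected homogeneous hypersurface with constant principal curvatures $\cot\{(2j-1)\pi/12\}$, $j=1,\dots,6$. It is the minimal principal orbit of the isotropy representation of $G_2/SO(4)$ (Takagi and Takahashi, 1972; M\"unzner, 1980).

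\begin{theorem}\label{t:total}
Let $M\subset\RR^8$ be this manifold, sampled uniformly, and run the algorithm with the correct dimension $d=6$. If $k/\{n^{1/4}(\log n)^{3/4}\}\to\infty$ and $k/n\to0$, then $\sup_{M\times M}d_{SG}\to0$ in probability.
\end{theorem}

\section{Discussion}

These results do not contradict the bounds of Li and Dunson (2019) for tangent spheres. They show how far those bounds can be transferred to the fitted spheres, even without noise. The obstruction belongs to the fit and not to the estimation problem: the proof of Corollary \ref{c:repair} also gives consistency of Euclidean edge weights under the same assumptions.

Two ranges of $k$ remain only partly understood when $Z\ne\emptyset$. For $k\asymp n^{2/(3d+2)}$ we prove inconsistency but do not identify a limit. The same is true for $d\ge3$ and $n^{2/(3d+2)}\ll k\ll n^{2/(d+2)}$. We expect $d_Z$ to be the limit in this second range, but our percolation argument uses a quarter-turn symmetry of traceless quadratic forms that is special to the plane. We have not treated nonuniform sampling or measurement error.

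\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aamari, E., Berenfeld, C., and Levrard, C. (2023). Optimal reach estimation and metric learning. \emph{Annals of Statistics}, 51. arXiv:2207.06074.
\item Alamgir, M. and von Luxburg, U. (2012). Shortest path distance in random $k$-nearest neighbor graphs. arXiv:1206.6381.
\item Al-Sharadqah, A. and Chernov, N. (2009). Error analysis for circle fitting algorithms. \emph{Electronic Journal of Statistics}, 3:886--911.
\item Arias-Castro, E. and Chau, P. A. (2020). Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.
\item Arias-Castro, E. and Le Gouic, T. (2019). Unconstrained and curvature-constrained shortest-path distances and their approximation. \emph{Discrete \& Computational Geometry}, 62:1--28.
\item Bernstein, M., de Silva, V., Langford, J. C., and Tenenbaum, J. B. (2000). Graph approximations to geodesics on embedded manifolds. Technical report, Stanford University.
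\item Coope, I. D. (1993). Circle fitting by linear and nonlinear least squares. \emph{Journal of Optimization Theory and Applications}, 76:381--388.
\item Dewan, V. and Gayet, D. (2020). Random pseudometrics and applications. arXiv:2004.05057.
\item K{\aa}sa, I. (1976). A circle fitting procedure and its error analysis. \emph{IEEE Transactions on Instrumentation and Measurement}, 25:8--14.
\item Kesten, H. (1986). Aspects of first passage percolation. \emph{Lecture Notes in Mathematics}, 1180:125--264.
\item Li, D. and Dunson, D. B. (2019). Geodesic distance estimation with spherelets. arXiv:1907.00296.
\item Li, D., Mukhopadhyay, M., and Dunson, D. B. (2022). Efficient manifold approximation with spherelets. \emph{Journal of the Royal Statistical Society B}, 84. arXiv:1706.08263.
\item M\"unzner, H. F. (1980). Isoparametrische Hyperfl\"achen in Sph\"aren. \emph{Mathematische Annalen}, 251:57--71.
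\item Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\item Shepp, L. A. (1966). Radon--Nikodym derivatives of Gaussian measures. \emph{Annals of Mathematical Statistics}, 37:321--354.
\item Takagi, R. and Takahashi, T. (1972). On the principal curvatures of homogeneous hypersurfaces in a sphere. In \emph{Differential Geometry, in Honor of K. Yano}, 469--481.
\item Tenenbaum, J. B., de Silva, V., and Langford, J. C. (2000). A global geometric framework for nonlinear dimensionality reduction. \emph{Science}, 290:2319--2323.
\end{list}}

\section{Appendix}

The letters $c,C$ denote positive constants that depend only on $M$, unless stated otherwise. Terms $o(1)$ may depend on any fixed parameter. Proposition \ref{p:fit} and Lemma \ref{l:dens} below hold, with the same proofs, if a bounded number of sample points are \emph{pinned} at deterministic positions. They also hold if the number of random points is Poisson with mean $n$.

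\subsection{Local estimation error}

\begin{proof}[Proof of Proposition \ref{p:fit}]
For $y\in M$ near $x$, put
$$t=\frac{P_x(y-x)}h,\qquad \zeta=\frac{\langle y-x,\nu_x\rangle}{h^2},\qquad \ell=\frac{\|y-x\|^2}{2h^2},\qquad \phi=t+\zeta\nu_x,$$
and $f_x(y)=(\phi\phi^\top,\ell\phi)$. Let $\Sigma(x)=(G,g)$ be the average of $f_x$ over $X_x^{[k]}$. The loss in (\ref{fit}) is $4h^4\sum(\ell-\langle\alpha,t\rangle-b\zeta)^2$, so $\alpha+b\nu_x=G^{-1}g$. In tangential and normal blocks,
\begin{equation}\label{schur}
b=\frac{g_N-G_{NT}G_{TT}^{-1}g_T}{G_{NN}-G_{NT}G_{TT}^{-1}G_{TN}} .
\end{equation}
Use $t$ as a coordinate on $M$. For bounded $t$,
$$\zeta=\tfrac12A(t,t)+h\cdot(\text{a cubic form in }t)+O(h^2),\qquad \ell=\tfrac12\|t\|^2+O(h^2),$$
and the volume element is $h^d\{1+O(h^2)\}dt$. These expansions can be differentiated in $x$ and $t$.

In the \emph{flat model} we drop the terms containing $h$ from $\zeta$ and $\ell$, and take $t$ uniform on the unit ball. Write $\EE_0$ for its expectation and $\Sigma_0=\EE_0f_x$. In $\Sigma_0$ we have $G_{TT}=I/(d+2)$, $G_{TN}=0$ and $g_T=0$. Also $G_{NN}=\EE_0\zeta^2\ge c$, because $A$ never vanishes. Over unit vectors $v$, the averages of $A(v,v)$ and $A(v,v)^2$ are $\tr A/d$ and $\{(\tr A)^2+2\tr(A^2)\}/\{d(d+2)\}$. Hence $g_N/G_{NN}=b_0$ in the flat model.

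For $s\in[1/2,2]$, let $\Sigma(x,s)$ and $N(x,s)$ be $k^{-1}$ times the sums of $f_x$ and of $1$ over the sample points within distance $sh$ of $x$. Then $\EE N(x,s)=s^d+O(h^2)$, and $\EE\Sigma(x,s)$ is within $O(h)$ of its flat counterpart. For the entries $G_{NN}$ and $g_N$ the error is $O(h^2)$, since the first order terms are odd in $t$. These expectations have bounded derivatives in $(x,s)$, and $\partial_s\EE N\ge c$.

Apply Bernstein's inequality on a grid of mesh $n^{-C}$, bracketing each ball between two grid balls. With probability $1-O(n^{-10})$, both $N$ and $\Sigma$ are uniformly within $O(\sigma)$ of their expectations. At a sample point $N(x,R(x)/h)=1+O(1/k)$. It follows that $R(x)/h=1+O(h^2+\sigma)$ and
\begin{equation}\label{Sigma}
\Sigma(x)=\Sigma_0(x)+O(\varepsilon),
\end{equation}
with error $O(h^2+\sigma)$ in $G_{NN}$ and $g_N$. Together with (\ref{schur}), this proves part 1.

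Now let $\|x-x'\|/h+|s-s'|=O(\rho_0)$. The increments of $N$ and $\Sigma$ between $(x,s)$ and $(x',s')$ have variance $O(\rho_0/k)$. The same argument shows that they are uniformly within $O(\rho_0^{1/2}\sigma)$ of their expectations. We may take $s=R(x)/h$ and $s'=R(x')/h$, because $|R(x)-R(x')|\le\|x-x'\|$. The increment of $N$ is then $O(1/k)$, which forces $|s-s'|=O(\rho_0h+\rho_0^{1/2}\sigma)$. The same bound follows for $\Sigma(x)-\Sigma(x')$, and hence for $b$.

Finally, a ball of radius $C\rho_0h$ contains at least $\frac12C^d\log n$ points on average. A union bound over a net gives the covering statement.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:edge}]
The bound $\pi r_x$ is immediate from (\ref{dS}). If $r_x\le\varepsilon^{1/3}h$, both sides of the expansion are $o(h)$. Otherwise put $u=y-x$ and $e=(c_x-x)/r_x$. Then
$$|\langle u,e\rangle|\le C\|u\|(\varepsilon h/r_x+h)=O(\varepsilon^{2/3})\|u\|,\qquad |\langle u,e\rangle|/r_x=O(\varepsilon^{1/3}).$$
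The angle in (\ref{dS}) is therefore acute, with tangent
$$\frac{\|u-\langle u,e\rangle e\|}{r_x-\langle u,e\rangle}=\{1+o(1)\}\frac{\|u\|}{r_x}.$$
Thus $d_S(x,y)=\{1+o(1)\}r_x\arctan(\|u\|/r_x)$.
\end{proof}

\subsection{Distribution of small radii}

Put $F_n(x)=\sqrt k\,b(x)$. Fix a smooth probability density $\psi$ that is positive exactly on $(-1,1)$, and write $\psi_a(s)=a^{-1}\psi(s/a)$. We need the distribution of $F_n$ on scales as small as $1/k$, which is finer than the central limit theorem can resolve.

\begin{lemma}\label{l:dens}
There is a neighborhood $\mathcal N$ of $Z$ with the following property. Let $n^{-1}\le a\le\tau\le1$ and $\Delta=\psi_a-\psi_\tau$, and let $x,x'\in\mathcal N$ be pinned.
\begin{enumerate}
\item $\EE\psi_a(F_n(x'))\le C$ and $|\EE\Delta(F_n(x'))|\le C\tau+o(1)$.
\item If $\liminf hk^{3/2}>0$ and $\rho=\|x-x'\|/h\in[k^{-1/d},1]$, then
$$\big|\EE\,\Delta(F_n(x))\Delta(F_n(x'))\big|\le C\tau^{1/4}\rho^{-15/8}+o(1).$$
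\end{enumerate}
The terms $o(1)$ are uniform.
\end{lemma}

\begin{proof}
We move some neighbors of $x'$ radially and integrate by parts. For part 2, let $e$ be the unit vector along $P_{x'}(x'-x)$. For part 1, take $\rho=1$ and any unit tangent vector $e$. In both cases $k\rho/\log n\to\infty$.

\emph{The points to be moved.} A nonzero quadratic form cannot vanish on a cap. By compactness there is a unit $v\in T_{x'}M$ with $\langle v,e\rangle\ge3/4$ and $|A(v,v)|\ge c$. Write $R'=R(x')$, use the coordinate $t$ at $x'$, and for a small constant $\delta$ let
$$U=\left\{y\in M:\ (1-\delta\rho)R'<\|y-x'\|<R',\ \big\|t/\|t\|-v\big\|<\delta\right\}.$$
Given $R'$, the unpinned points closer to $x'$ than $R'$ are independent and uniform. Let $m$ be the number of them in $U$. Let $\mathcal F$ be generated by $R'$, the directions $t/\|t\|$ of these $m$ points, and all other sample points.

Given $\mathcal F$, the $m$ radial coordinates are independent. Applying their distribution functions turns them into independent uniform variables $s_1,\dots,s_m$ on $[0,1]$. When $R'\asymp h$, the value of $\|t\|$ at the $j$th point has derivative $\asymp\rho$ in $s_j$, and its higher derivatives are $O(\rho)$.

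Let $\mathcal G\in\mathcal F$ be the event that $h/2\le R'\le2h$, that $m\asymp\delta^dk\rho$, and that $\|\Sigma(x')-\Sigma_0(x')\|\le C\delta$ for all $s\in[0,1]^m$. By (\ref{Sigma}) and Chernoff's bound, $\PP(\mathcal G^c)=O(n^{-10})$.

\emph{Monotonicity.} The differential of $\Sigma\mapsto b$ at $\Sigma_0$, applied to the flat version of $f_{x'}$, is
\begin{equation}\label{iota}
\iota(t)=\frac{\zeta(\ell-b_0\zeta)}{\EE_0\zeta^2}=\frac{A(t,t)\{\|t\|^2-b_0A(t,t)\}}{\EE_0A(t,t)^2}.
\end{equation}
Choose $\mathcal N$ so that $|b_0|\|A\|\le1/2$ there. Then $|\iota(v)|\ge c$. Since $\iota$ is homogeneous of degree four, its radial derivative on $U$ has constant sign and is bounded away from zero. Fix $\delta$ small enough that this survives errors of size $O(\delta+h)$. On $\mathcal G$, the derivatives of $F=F_n(x')$ in $s_1,\dots,s_m$ then have a common sign and size $\asymp\rho/\sqrt k$.

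\emph{Integration by parts.} Put
$$\mathcal V=\sum_js_j(1-s_j)\partial_{s_j},\qquad D=\sum_j(1-2s_j),\qquad \chi=\frac1m\sum_js_j(1-s_j),\qquad \Lambda=\frac{m\rho}{\sqrt k}.$$
On $\mathcal G$ we have $|\mathcal VF|\ge c\Lambda\chi$. Also $\mathcal V^i\Sigma=O(m\rho/k)$, so $|\mathcal V^iF|\le C\Lambda$ for $i=1,2,3$.

Define $Jw=-\mathcal V(w/\mathcal VF)-Dw/\mathcal VF$. There are no boundary terms, so for bounded smooth $\Psi$,
$$\EE\{\Psi^{(i)}(F)\mid\mathcal F\}=\EE\{\Psi(F)J^i1\mid\mathcal F\},\qquad i=1,2.$$
Using $|\mathcal VD|\le m$, we find $|J^i1|\le C\chi^{-2i}(\sqrt m+|D|)^i\Lambda^{-i}$. Given $\mathcal F$, the fourth moment of $D$ is $O(m^2)$. For $m\ge16$, the arithmetic--geometric mean inequality and Jensen's inequality bound the mean of $\chi^{-8}$ by $[\int_0^1\{s(1-s)\}^{-1/2}ds]^{16}$. Since $\sqrt m/\Lambda\asymp\rho^{-3/2}$, we conclude that on $\mathcal G$
\begin{equation}\label{ibp}
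\big|\EE\{\Psi^{(i)}(F)\mid\mathcal F\}\big|\le C\rho^{-3i/2}\|\Psi\|_\infty,\qquad i=1,2.
\end{equation}
Both $\psi_a$ and $\Delta$ have first antiderivatives bounded by $1$, and $\Delta$ has a second antiderivative bounded by $2\tau$. They are themselves bounded by $Cn$, so $\mathcal G^c$ is negligible. This proves part 1.

\emph{Two points.} On $\mathcal G$, projecting $y-x$ onto the direction of $y-x'$ shows that every $y\in U$ satisfies
$$\|y-x\|\ge(1-\delta\rho)R'+\rho h/2>R'.$$
So on $\mathcal G$ the events $\{R(x)\le R'\}$ and $\{R(x)<R'\}$ are determined by $\mathcal F$, and on these events so is $F_n(x)$. By (\ref{ibp}) and part 1, the event $\{R(x)\le R'\}$ contributes at most
$$\EE|\Delta(F_n(x))|\cdot C\min(\rho^{-3/2},\tau\rho^{-3})+O(n^{-8})\le C\tau^{1/4}\rho^{-15/8}+o(1).$$
Exchanging $x$ and $x'$ gives the same bound on $\{R'<R(x)\}$.
\end{proof}

Next we pass to a limit near $Z$. Let $z_n\to z$ in $Z$. Identify the tangent spaces with $\RR^d$ through convergent orthonormal frames, and put $x(p)=\exp_{z_n}(hp)$. Let $\iota$ be given by (\ref{iota}) at $z$, where $b_0=0$. For a white noise $W$ on $\RR^d$, define
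$$F(p)=\omega_d^{-1/2}\int_{\|q-p\|\le1}\iota(q-p)\,W(dq).$$
This is a stationary centered Gaussian field, independent over distances greater than $2$. We take it continuous, as we may since $\EE\{F(p)-F(q)\}^2\le C\|p-q\|$. For a cube $Q\subset\RR^d$ of diameter at most $1/2$, put
$$Y_a(Q)=\frac{\omega_d}k\sum_{x_j\in x(Q)}\psi_a(F_n(x_j)),\qquad I_\tau(Q)=\int_Q\psi_\tau(F(p))\,dp .$$
If $Y_a(Q)>0$, then $x(Q)$ contains a sample point with $|b|\le a/\sqrt k$.

\begin{lemma}\label{l:gauss}
Suppose that $h\sqrt k\to0$ and $\liminf hk^{3/2}>0$, and fix $\tau\in(0,1]$. Then $Y_\tau(Q)\to I_\tau(Q)$ in distribution and in moments, jointly for finitely many cubes. Moreover, for $n^{-1}\le a\le\tau$,
$$|\EE Y_a(Q)-\EE Y_\tau(Q)|\le C\tau+o(1),\qquad \EE\{Y_a(Q)-Y_\tau(Q)\}^2\le C\Big(\tau^{1/4}+\frac1{ka}\Big)+o(1).$$
\end{lemma}

\begin{proof}
Pin finitely many points $x(p)$. At each of them $\tr A=O(h)$, and $\sqrt k\,\varepsilon^2\to0$. So (\ref{schur}) and (\ref{Sigma}) give
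$$F_n(x(p))=\frac1{\sqrt k\,\EE_0\zeta^2}\sum_{y\in X^{[k]}_{x(p)}}\ell\zeta+o_P(1).$$
Summing instead over the ball of radius $h$ adds or removes $O_P(\sqrt k)$ terms. Given the distances of all sample points from $x(p)$, the unpinned terms among these are independent and bounded, with means $O(h)$. The sum thus changes by $o_P(\sqrt k)$. The new sum has mean $O(kh)=o(\sqrt k)$, and the sample has intensity $\{1+o(1)\}k/\omega_d$ in the coordinate $p$. By the central limit theorem, the pinned values converge jointly to the values $F(p)$.

A mixed moment of the variables $Y_\tau(Q)$ is an integral over pinned positions of a product of bounded continuous functions of such values, up to diagonal terms of size $O(1/k)$. It therefore converges to the corresponding moment of the $I_\tau(Q)$. These are bounded, so their moments determine their law.

The bound on the means is part 1 of Lemma \ref{l:dens}. For the second moment, the diagonal terms and the pairs with $\rho<k^{-1/d}$ have total mass $O(1/k)$. On them the integrand is at most $\|\Delta\|_\infty\EE|\Delta(F_n(x))|\le C/a$. For the other pairs, use part 2 of Lemma \ref{l:dens}, noting that $\rho^{-15/8}$ is locally integrable on $\RR^d$ for $d\ge2$.
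\end{proof}

\subsection{The limiting field on a surface}

In this subsection $d=2$. In a principal frame $\iota(t)$ is a nonzero multiple of $t_1^4-t_2^4$. So, up to a scalar factor, the field $F$ is the same at all points of $Z$.

\begin{lemma}\label{l:local}
There is $\delta_0>0$ such that, for every open square $Q$ of diameter at most $\delta_0$, almost surely $\liminf_{\tau\to0}I_\tau(Q)>0$ whenever $F$ takes both signs on $Q$.
\end{lemma}

\begin{proof}
Fix a unit vector $e$. The covariance $\Gamma(s)=\EE F(0)F(se)$ is an integral over a lens. Cutting the lens in half gives, for $0\le s\le1$,
$$\Gamma(s)=\frac2\pi\int_{\|t\|\le1,\ \langle t,e\rangle\ge s/2}\iota(t)\,\iota(t-se)\,dt .$$
This is smooth on $[0,1]$, uniformly in $e$. Moreover
$$\gamma:=-2\Gamma'(0+)=\lim_{s\downarrow0}\frac{\EE\{F(se)-F(0)\}^2}s=\frac1\pi\int_{S^1}\iota(v)^2|\langle v,e\rangle|\,dv\ge c.$$
Given $F(0)$, the process $F(se)-F(0)$ is Gaussian, with a smooth mean vanishing at $0$ and covariance
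$$\gamma\min(s,s')-\int_0^s\!\!\int_0^{s'}\Big\{\Gamma''(|u-u'|)+\frac{\Gamma'(u)\Gamma'(u')}{\Gamma(0)}\Big\}du'\,du .$$

We use Theorem 1 of Shepp (1966). It states that a Gaussian process on a bounded interval has law equivalent to Wiener measure if its mean is $\int_0^s\kappa$ and its covariance is $\min(s,s')-\int_0^s\int_0^{s'}K$, where $\kappa$ and $K$ are square integrable and $1$ is not an eigenvalue of $K$. Our kernel is bounded, so after dividing the process by $\sqrt\gamma$ the theorem applies on $[0,\delta_0]$ for a small $\delta_0$.

Brownian local time is continuous in the level, and at a given level it is almost surely positive on every interval during which the path crosses that level (Revuz and Yor, 1999, Chapter VI). Hence on any fixed chord of $Q$, almost surely, the integral of $\psi_\tau(F)$ has a positive limit if $F$ changes sign on the chord. By Fubini's theorem, almost surely this holds for almost every chord in each rational direction. If $F$ takes both signs on $Q$, it changes sign on an open set of parallel chords in some rational direction. Fatou's lemma completes the proof.
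\end{proof}

Tile the plane by squares $Q$ so small that the concentric open squares $3Q$, of three times the side, have diameter at most $\min(\delta_0,1/4)$. Call $Q$ \emph{mixed} if $F$ takes both signs on $3Q$. A \emph{chain} is a sequence of squares in which consecutive squares touch. Let $T(p,q)$ be the least number of unmixed squares in a chain from $p$ to $q$.

\begin{lemma}\label{l:fpp}
$\sup_{\|p\|\le L}\EE T(0,p)=o(L)$ as $L\to\infty$.
\end{lemma}

\begin{proof}
The function $T$ is subadditive and at most $C(1+\|p-q\|)$. It is stationary and ergodic under translations of the tiling. By Kingman's subadditive ergodic theorem and a finite net, there is a seminorm $\mu$ such that $T(Lp,Lq)/L\to\mu(q-p)$ in $L^1$, uniformly for $p,q$ in bounded sets. A quarter turn sends $\iota$ to $-\iota$, so it preserves the law of $F$ and hence $\mu$. Thus $\mu$ is either zero or a norm.

Suppose it is a norm, and consider a $3L\times L$ rectangle made of tiles. With probability tending to one, it contains no chain of mixed squares of diameter $L/2$ or more. By planar duality, unmixed squares then cross the rectangle from left to right, and cross both its left third and its right third from top to bottom.

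Almost surely $F$ vanishes on no open set. So each unmixed square has a sign, and touching unmixed squares have the same sign. Every top to bottom crossing of either third touches the long crossing. Hence, with probability tending to one, each third has such crossings, all of one sign, and the two signs agree. But for large $L$ the configurations in the two thirds are independent, and the law of each is invariant under $F\mapsto-F$. The probability of agreement is therefore at most $1/2$. This contradiction shows that $\mu=0$.
\end{proof}

\subsection{Global estimation error}

We begin with two bounds valid for every $k$. On $\mathcal E$, all sample points within $0.995h$ of each other are joined, and all edges are shorter than $2h$. Cut a geodesic into pieces of length between $h/4$ and $h/2$, or leave it whole if it is shorter, and move the cut points to the sample. Proposition \ref{p:edge} gives
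\begin{equation}\label{upper}
d_{SG}\le\{1+o(1)\}d_M+o(h).
\end{equation}
It also shows that, for $K\geq1$,
\begin{equation}\label{good}
\text{an edge $xy$ with $r_x,r_y\ge Kh$ has weight at least }\{1-CK^{-2}-o(1)\}\,d_M(x,y).
\end{equation}

For lower bounds we \emph{shorten} a path with respect to a family of disjoint sets. Follow the path, and whenever it enters one of the sets, jump to its last vertex in that set. Each set then accounts for at most one jump and two edges. All remaining steps are edges of the original path with both ends outside the sets.

Shorten an optimal path with respect to the $\delta$-neighborhoods of the components of $Z$, for a small $\delta$. Each of these finitely many sets has $d_Z$-diameter at most $2\delta$. Outside them the radii are bounded below, by Proposition \ref{p:fit}. So (\ref{good}) gives $d_{SG}\ge d_Z-C\delta-o(1)$. As $\delta$ is arbitrary,
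\begin{equation}\label{lower}
d_{SG}\ge d_Z-o(1)\quad\text{uniformly on }\mathcal E .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:limit}]
It suffices to show that $d_{SG}(z,z')\to0$ in probability for fixed $z,z'$ in the same component of $Z$. Indeed, (\ref{upper}) and a finite net then make this convergence uniform. The distance $d_Z$ is realized by alternating geodesics with jumps within components, using each component at most once. So $d_{SG}\le d_Z+o_P(1)$ uniformly, which with (\ref{lower}) is the claim.

\emph{Case 1.} The hypothesis says that $h\sqrt k$ is bounded below, and constants in this case may depend on the bound and on $z,z'$. Thus $\varepsilon/h\le C(\log n)^{1/2}$, while $\rho_0$ and $\sigma$ decay like powers of $n$.

Join $z$ to $z'$ by a smooth path $\beta:[0,1]\to Z$. Since $\nabla b_0\ne0$ on $Z$, we can map the rectangle $[0,1]\times[-C_1\varepsilon,C_1\varepsilon]$ into $M$ by
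$$(s,w)\mapsto\exp_{\beta(s)}\big(w\nabla b_0/\|\nabla b_0\|\big).$$
Triangulate the rectangle with mesh $\rho_0h$. Give each vertex the value of $b$ at the sample point nearest to its image, and interpolate linearly. On $\mathcal E$, for $C_1$ large, this function is positive on the top side and negative on the bottom side. Its zero set therefore contains a connected set joining the left and right sides.

Consider a sample point assigned to a vertex of a triangle that meets this set. By part 2 of Proposition \ref{p:fit} and (\ref{rb}), its radius is $O(\rho_0h+\rho_0^{1/2}\sigma+\varepsilon h)$. Now divide the rectangle into $O(\varepsilon/h^2)$ cells with sides at most $ch$. The cells meeting the connected set contain a self-avoiding chain from left to right. Choose one of the sample points just described for each cell of the chain. For small $c$ these form a path in the graph, with ends within $O(\varepsilon)$ of $z$ and $z'$. Its weight is at most
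$$\frac{C\varepsilon}{h^2}\big(\rho_0h+\rho_0^{1/2}\sigma+\varepsilon h\big)\le C\Big(\rho_0^{1/2}\log n+h+\frac{\sigma^2}h\Big)\to0 .$$
By (\ref{upper}), $d_{SG}(z,z')\to0$ on $\mathcal E$.

\emph{Case 2.} Here $d=2$ and $hk^{3/2}\to\infty$. By passing to subsequences and using Case 1, we may assume $h\sqrt k\to0$. Take $a=h^{1/2}k^{-1/4}$, so that $ka\to\infty$ and $a/\sqrt k=o(h)$.

Fix $\eta>0$. By Lemma \ref{l:fpp}, choose $L\ge1/\eta$ with $\EE T(0,p)\le\eta^2L$ for all $\|p\|\le L$. We claim that
\begin{equation}\label{block}
\limsup_n\ \sup\Big\{h^{-1}\EE[d_{SG}(z,z');\mathcal E]:\ z,z'\in Z,\ d_M(z,z')\le Lh\Big\}\le C\eta L .
\end{equation}
It is enough to check this along sequences $z_n\to z$ with convergent principal frames and $z_n'=x(p_n)$, where $p_n$ stays in one tile.

By Markov's inequality there is a finite box with the following property. With probability at least $1-2\eta$, some chain in the box joins $0$ to that tile and has at most $\eta L$ unmixed squares. By Lemma \ref{l:local} there is $\lambda>0$ such that, for all small $\tau$, with probability at least $1-3\eta$ some such chain has at most $\eta L$ squares with $I_\tau(3Q)\le2\lambda$. This is an open condition on the finitely many variables $I_\tau(3Q)$, so Lemma \ref{l:gauss} transfers it to $Y_\tau$. Take $\tau$ so small that the same lemma gives $|Y_a(3Q)-Y_\tau(3Q)|\le\lambda$ throughout the box, with probability at least $1-\eta-o(1)$.

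With probability at least $1-4\eta-o(1)$, we thus have a self-avoiding chain with at most $\eta L$ squares for which $Y_a(3Q)=0$. On $\mathcal E$, for each of its other squares, $x(3Q)$ contains a sample point of radius $o(h)$. Choose these points, and choose any sample point in $x(3Q)$ for the exceptional squares. Consecutive points are joined by edges. At most $2\eta L$ of the edges touch an exceptional point, and each of those weighs at most $h$. The others are bounded in number and weigh $o(h)$. Hence $d_{SG}(z_n,z_n')\le(2\eta L+2)h+o(h)$. On the rest of $\mathcal E$, (\ref{upper}) gives the bound $2Lh$. This proves (\ref{block}).

Two points of one component of $Z$ are joined by at most $C/(Lh)$ steps of the kind appearing in (\ref{block}). So $\limsup_n\EE[d_{SG}(z,z');\mathcal E]\le C\eta$, and $\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:threshold}]
If $Z$ is empty, then $d_Z=d_M$, and (\ref{upper}) and (\ref{lower}) give consistency. Assume now that $Z\ne\emptyset$. The condition $k=o(n^{2/(3d+2)})$ is equivalent to $hk^{3/2}\to0$.

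\emph{Sufficiency.} Fix $K\ge1$ and a small $\eta>0$, and tile $\RR^{d+1}$ by cubes of side $h$. Call a cube \emph{bad} if it contains a sample point $x\in\mathcal N$ with $R(x)\le2h$ and $|b(x)|\le Kh$. On $\mathcal E$, for large $n$, every sample point outside the bad cubes has radius at least $Kh$.

First take a Poisson sample. A cube contains $O(k)$ points on average. By part 1 of Lemma \ref{l:dens} with $a=2Kh\sqrt k$, it is bad with probability at most $p_n=CKhk^{3/2}\to0$. Cubes more than $4h$ apart are independent, and any $j$ cubes include $cj$ that are pairwise this far apart. There are at most $nC^m$ connected sets of $m$ cubes that meet $M$. So the probability that one of them, with $m\ge\log^2n$, has at least $\eta m$ bad cubes is at most
$$n\sum_{m\ge\log^2n}(2C)^mp_n^{c\eta m}=o(n^{-1}).$$
Conditioning on having exactly $n$ points multiplies this by $O(\sqrt n)$. We may therefore assume that our sample has no such set.

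Shorten an optimal path from $x$ to $y$ with respect to the bad cubes, and join its consecutive vertices by minimizing geodesics. This gives a curve of length $S\ge d_M(x,y)$. The cubes it meets lie in a connected set of between $\log^2n$ and $C(S/h+\log^2n)$ cubes. At most $C\eta(S/h+\log^2n)$ of them are bad, and each accounts for at most three steps of length $O(h)$. The remaining steps are edges of the original path, of total $d_M$-length at least $(1-C\eta)S-Ch\log^2n$. Since $h\log^2n\to0$, (\ref{good}) gives
$$d_{SG}\ge(1-CK^{-2})(1-C\eta)\,d_M-o(1)$$
uniformly. Letting $K\to\infty$ and $\eta\to0$, and using (\ref{upper}), proves consistency.

\emph{Necessity.} Pass to a subsequence along which $hk^{3/2}$ is bounded below. If $h\sqrt k$ is bounded below along a further subsequence, then Theorem \ref{t:limit} applies there, and $d_Z\ne d_M$. So assume $h\sqrt k\to0$.

Let $Q$ be a cube of diameter $1/100$ centered at $0$, and let $a=h\sqrt k/100$, so that $ka$ is bounded below. As $\tau\to0$, the mean $\EE I_\tau(Q)$ tends to $\operatorname{vol}(Q)\{2\pi\EE F(0)^2\}^{-1/2}$, uniformly in $z\in Z$. For a small fixed $\tau$, Lemma \ref{l:gauss} therefore shows that $\EE Y_a(Q)$ is bounded below and $\EE Y_a(Q)^2$ is bounded above, for large $n$. By the Cauchy--Schwarz inequality, (\ref{rb}) and the compactness of $Z$, there is $p_0>0$ with the following property for large $n$. For each $z\in Z$, with probability at least $p_0$, the event $\mathcal E$ holds and some sample point within $h/100$ of $z$ has radius at most $h/50$.

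Take a smooth arc in $Z$ of length $s$, so short that its ends are at distance at least $(1-p_0/16)s$. Cut it into pieces of length $h$ and one remainder. By (\ref{upper}), each piece can be traversed at cost $h+o(h)$. If there is a sample point as above near the midpoint of a piece, the two edges through that point cost at most
$$0.51h+\pi h/50+o(h)\le3h/4$$
in total, by Proposition \ref{p:edge}. The fraction of such pieces has mean at least $p_0$, so it is at least $p_0/2$ with probability at least $p_0/2$. On that event the estimated distance between the ends of the arc is at most $(1-p_0/8)s+o(1)$. Hence $d_{SG}$ is not consistent.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:repair}]
On $\mathcal E$, the modified weights are at most $\|x-y\|+o(h)$, so (\ref{upper}) still holds. They are also at least $\|x-y\|\ge(1-Ch^2)d_M(x,y)$, which gives the matching lower bound along every path.
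\end{proof}

\subsection{Uncentered fit and total collapse}

\begin{proof}[Proof of Proposition \ref{p:unc}]
The uncentered fit regresses $\ell$ on $(t,\zeta)$ with an intercept. The proof of Proposition \ref{p:fit}, with covariances in place of second moments, gives $\alpha=O(\varepsilon)$ and $b=b_1+O(h^2+\sigma)$. Here, in the flat model,
$$b_1=\frac{\operatorname{cov}(\ell,\zeta)}{\operatorname{var}\zeta}=\frac{\operatorname{var}(\|t\|^2)}{8\operatorname{var}\zeta}\,\tr A .$$
So the level set $\{b_1=h\}$ consists of curves converging smoothly to $Z$.

The hypothesis gives $\sigma=o(h)$. Thus sample points within $o(h)$ of this level set have $c_x-x=h\nu_x+o(h)$. By the same concentration argument, their radii are
$$r_x=h\,\EE_0(1+\|t\|^2)^{1/2}+o(h)=\tfrac23(2\sqrt2-1)h+o(h).$$
An edge between two such points at distance $0.99h+o(h)$ has weight
$$\tfrac23(2\sqrt2-1)\arctan(0.99)\,h+o(h)<0.97\cdot0.99h .$$
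Follow the level set in such steps along an arc whose length tends to a small fixed $s$. With probability tending to one, its ends have estimated distance at most $0.97s+o(1)$. Their true distance is at least $s-Cs^3-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:total}]
Let $\nu$ and $A$ now be the normal and second fundamental form of $M$ in $S^7$. The principal curvatures are $\pm1$ and $\pm(2\pm\sqrt3)$, so $\tr A=0$ and $\tr(A^2)=30$. For a neighbor $y$ of $x$ we have
$$u=y-x=ht+h^2\zeta\nu-h^2\ell x .$$
In the flat model $\EE_0\ell\zeta=0$ and $\EE_0\zeta^2/\EE_0\ell^2=2\tr(A^2)/\{d(d+2)\}=5/4$.

Let $H=k^{-1}\sum uu^\top$. The moment estimates in the proof of Proposition \ref{p:fit} apply unchanged. With probability tending to one, at all sample points,
$$H_{TT}=h^2\{I/8+O(\varepsilon)\},\qquad H_{TN}=O(h^3\varepsilon),\qquad H_{NN}=h^4\big\{\operatorname{diag}(\tfrac54,1)\,\EE_0\ell^2+O(h^2+\sigma)\big\},$$
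where the normal space has basis $(\nu,x)$. The smallest eigenvalue $\lambda$ of $H$ satisfies $ch^4\le\lambda\le x^\top Hx=h^4\{\EE_0\ell^2+o(1)\}$.

Let $w$ be a corresponding unit eigenvector. The tangential rows of $Hw=\lambda w$ give $P_xw=O(h\varepsilon)$. The row of $\nu$ then gives $\langle w,\nu\rangle=O(h^2+\sigma)$, because $5/4>1$. So the direction discarded by the principal component step is $w=\pm x+O(h^2+\sigma)$. The projection $P_V$ onto $V=w^\perp$ therefore satisfies $\|P_Vx\|=O(h^2+\sigma)$.

The fitted center is given by
$$c_x-x=\frac1{2k}H^{-1}\sum\big(\|u\|^2-\langle u,w\rangle^2\big)P_Vu .$$
All points lie on the unit sphere, so $\|u\|^2=-2\langle u,x\rangle$. Since $P_V$ commutes with $H$, the terms $\|u\|^2$ contribute exactly $-P_Vx$. The remaining terms are a least squares coefficient for the response $\langle u,w\rangle^2/2$. Here $\langle u,w\rangle=O(h^2)$, so their contribution has norm at most $C\lambda^{-1/2}h^4=O(h^2)$.

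Hence every radius, and so every edge weight, is $O(h^2+\sigma)$. Any two sample points are joined by $O(1/h)$ edges, so $\sup d_{SG}=O(h+\sigma/h)$. Finally $\sigma^2/h^2\asymp n^{1/3}k^{-4/3}\log n$, which tends to zero by hypothesis.
\end{proof}

\end{document}
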